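\documentclass[final,3p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sp}{\mathbb S}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}
\begin{frontmatter}
\title{Unconstrained support points can lie arbitrarily far from a convex support}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Support points summarize a distribution by $m$ equally weighted representatives that minimize energy distance.
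Li (2026) showed that for $m=2$ they can leave a convex support, and that the failure persists in large samples.
We determine how far they can go.
For supports of unit diameter, the worst-case distance from the convex hull, over all dimensions, is $m^{1/4+o(1)}$, and the worst-case cost of a hull constraint is $m^{-1+o(1)}$.
Containment fails for every $m\ge2$ on every convex body of dimension at least two.
From dimension four on, there are smooth positive densities for which every asymptotically optimal empirical configuration eventually has a point at distance at least $m^{1/6-o(1)}$ from the body, almost surely.
A generic distribution on the body behaves in this way for infinitely many $m$.
\end{abstract}
\end{frontmatter}

\section{Introduction and setup}
Support points replace a probability distribution by $m$ equally weighted representatives, placed so as to minimize the energy distance \citep{MakJoseph2018}.
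Their empirical law converges weakly to the target as $m\to\infty$ \citep{FornasierHutter2016,MakJoseph2018}, and \citet{Colasanto2026} give sharp rates for the minimal energy distance under Ahlfors regularity.
These results describe the configuration as a whole.
They do not locate an individual representative, which is what matters when each one has to be feasible.

The closest work is that of \citet{Li2026}, who gave examples with $m=2$ in which a representative leaves a convex support.
Theorem~3.1 of that paper shows that, if the hull constraint has a positive population cost, then asymptotically optimal empirical configurations eventually leave the sample hull.
It leaves open which $m$ and which convex sets admit a positive cost, and it does not measure the violation.
A related phenomenon is known for geometric quantiles \citep{Chaudhuri1996}, whose norm grows like $(1-\beta)^{-1/2}$ as the level $\beta$ tends to one \citep{GirardStupfler2017}.
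Stationarity makes each support point a geometric quantile of level at most $1-1/m$, which leaves room for distances of order $m^{1/2}$.

One might expect the violations to be boundary effects that fade as $m$ grows.
We show that they can grow like a power of $m$, and that the sharp dimension-free exponent is $1/4$.
Theorem~\ref{thm:main} strengthens Li's theorem in three ways.
It supplies examples for every $m\ge2$ and every convex body of dimension $d\ge2$.
For $d\ge4$, it excludes the configuration from neighbourhoods of the hull whose radius diverges with $m$, even for one fixed generic target along a subsequence.
It also replaces the Wasserstein error in the exclusion criterion by a dimension-free term of order $(mN)^{-1/2}$, where $N$ is the sample size.

Let $P$ be a compactly supported law on $\R^d$, and let $Y,Y'\sim P$ be independent.
Following Li's notation, for $\bm x\in(\R^d)^m$ and a compact set $D\supseteq\supp P$ put
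\[
J_P(\bm x)=\frac2m\sum_i\E|x_i-Y|-\frac1{m^2}\sum_{i,j}|x_i-x_j|,\qquad
V_m(P)=\min_{(\R^d)^m}J_P,\qquad
\Gamma_m(P,D)=\min_{D^m}J_P-V_m(P).
\]
Thus $\Gamma_m(P,D)>0$ exactly when every global minimizer has a point outside $D$.
By \citet[Lemma~2.3]{Li2026}, the minima are attained and
\begin{equation}
|\Gamma_m(P,D)-\Gamma_m(Q,D)|\le4W_1(P,Q)
\label{eq:stability}
\end{equation}
for laws $P,Q$ on $D$, where $W_1$ is the Wasserstein distance.
A convex body $K$ is a compact convex set with nonempty interior, and $\mathcal P(K)$ is the compact metric space of laws on $K$ under $W_1$.
We write $B(y,r)$ for an open ball, $B_r$ for the closed ball about the origin, and $\sigma$ for the uniform law on the unit sphere $\Sp$.
Positive constants $c,C$ may change from line to line.

For a compactly supported signed measure $\nu$, let $U_\nu(x)=\int|x-y|\,d\nu(y)$.
If $\nu$ has mass zero, then
\begin{equation}
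\norm\nu_E^2:=-\int U_\nu\,d\nu=\kappa_d\int|\widehat\nu(\omega)|^2|\omega|^{-d-1}\,d\omega
\label{eq:fourier}
\end{equation}
with $\kappa_d>0$ \citep{SzekelyRizzo2013}.
This norm comes from an inner product $\langle\cdot,\cdot\rangle_E$, and the Cauchy--Schwarz inequality gives
\begin{equation}
\Bigl|\int f\,d\nu\Bigr|\le C_d\norm f_{C^{d+1}}\norm\nu_E
\qquad\text{for smooth $f$ supported in $B_2$.}
\label{eq:dual}
\end{equation}
With $\mu_{\bm x}=\sum_i\delta_{x_i}$, we have $m^2\{J_P(\bm x)-\E|Y-Y'|\}=\norm{\mu_{\bm x}-mP}_E^2$.
Hence, if $mP=\mu_{\bm z}+\nu$ and $\tau=\mu_{\bm x}-\mu_{\bm z}$, then
\begin{equation}
m^2\{J_P(\bm x)-J_P(\bm z)\}=\norm\tau_E^2-2\langle\tau,\nu\rangle_E=\norm\tau_E^2+2\int U_\nu\,d\tau.
\label{eq:compare}
\end{equation}

\section{Confinement and counterexamples}
We begin with the limit on how far a representative can go.

\begin{proposition}[Confinement]
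\label{prop:upper}
Let $m\ge2$ and $\supp P\subseteq B_1$.
Then
\begin{equation}
\min_{\bm x\in(\supp P)^m}\norm{\mu_{\bm x}-mP}_E^2\le\min\{2m,\ C_dm^{1-1/d}\},
\label{eq:energy}
\end{equation}
and, with an absolute constant $C$, every global minimizer satisfies
\[
\max_i|x_i|\le\min\bigl\{Cm^{1/4}\sqrt{\log m},\ C_dm^{1/4-1/(4d)}\bigr\}.
\]
\end{proposition}
\begin{proof}
The bound \eqref{eq:energy} is the usual stratified sampling estimate; compare \citet{Colasanto2026}.
If $mP=\sum_{i=1}^mP_i$ for laws $P_i$, and all $X_i,X_i'\sim P_i$ are independent, then
\begin{equation}
\E\Bigl\lVert\sum_i\delta_{X_i}-mP\Bigr\rVert_E^2=\sum_i\E|X_i-X_i'|.
\label{eq:variance}
\end{equation}
Taking $P_i=P$ gives $2m$.
For the other bound, divide $[-1,1]^d$ into $\lceil m^{1/d}\rceil^d$ equal cubes, listed so that consecutive cubes are adjacent.
Cut $mP$ along this list into $m$ unit masses, splitting the mass of a cube when necessary.
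The diameters of the pieces sum to at most $C_dm^{1-1/d}$.

Let $\bm x$ be a global minimizer and $\nu=mP-\mu_{\bm x}$.
After relabelling and rotating, suppose that $x_1=Re_1$ with $R\ge4$.
Define
\[
\psi(y)=1-\frac{e_1\cdot(x_1-y)}{|x_1-y|}\in[0,2],\qquad\psi(x_1)=0.
\]
Moving $x_1$ infinitesimally towards the origin gives $m\int(1-\psi)\,dP\le\sum_{j\ge2}(1-\psi(x_j))$.
A point $x_j=x_1$ actually contributes $-1$ on the right, so our convention only weakens this inequality.
Therefore $\int\psi\,d\nu\ge1$, and for $0\le\chi\le1$,
\begin{equation}
\int\chi\psi\,d\nu\ge1-2m\sup_{B_1}(1-\chi).
\label{eq:force}
\end{equation}
Take a fixed smooth $\chi$ equal to one on $B_1$ and supported in $B_2$.
On $B_2$, $\psi$ is a smooth function of $y/R$ vanishing to second order at zero, so $\norm{\chi\psi}_{C^{d+1}}\le C_dR^{-2}$.
Now \eqref{eq:dual} and \eqref{eq:energy} give $R^4\le C_dm^{1-1/d}$.

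For the dimension-free bound we need a substitute for \eqref{eq:dual}.
Write $a=|y|^2$, $s=e_1\cdot y$, $t=a/(1+a)$ and $v=s/(1+a)$, and use primes for a second point $y'$.
The function $g(u)=\iint e^{-u|y-y'|^2}d\nu\,d\nu$ is nonnegative, and
\[
-\iint\log(1+|y-y'|^2)\,d\nu\,d\nu=\int_0^\infty g(u)\frac{e^{-u}}u\,du
\le\frac1{\sqrt\pi}\int_0^\infty g(u)u^{-3/2}\,du=2\norm\nu_E^2\le4m.
\]
Moreover, $1+|y-y'|^2=(1+a)(1+a')(1-\Phi\cdot\Phi')$, where $\Phi=(a,\sqrt2\,y)/(1+a)$ has norm less than one.
The first two factors contribute nothing to the double integral, because $\nu$ has mass zero.
Expanding $-\log(1-\Phi\cdot\Phi')$ in monomials turns the integral into a sum of squares with positive coefficients.
The coefficient of $(\int t^iv^j\,d\nu)^2$ is $2^j\binom{i+j}j/(i+j)$, which is at least $(i+1)^{j-1}$ when $j\le3$ and $i+j\ge1$.
Hence
\begin{equation}
\sum_{i\ge0}(i+1)^{j-1}\Bigl(\int t^iv^j\,d\nu\Bigr)^2\le4m,\qquad j=0,1,2,3.
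\label{eq:moments}
\end{equation}

Now take $\chi=(1-t^n)^3$ with $n=\lceil\log_2(12m)\rceil$.
Since $t\le1/2$ on $B_1$, the right side of \eqref{eq:force} is at least $1/2$.
For nonnegative integers $b,j$ with $1\le b+j\le3$,
\[
\chi a^bs^j=v^j\,t^b(1-t^n)^3(1-t)^{-b-j}=v^j\sum_{i=0}^{3n}c_it^i,\qquad|c_i|\le8(i+1)^{b+j-1}.
\]
Thus \eqref{eq:moments} and the Cauchy--Schwarz inequality give $|\int\chi a^bs^j\,d\nu|\le C\sqrt m\,n^{b+j/2}$.
For all $y$,
\[
\Bigl|\psi-\frac{a-s^2}{2R^2}-\frac{as-s^3}{R^3}\Bigr|\le\frac{Ca^2}{R^4}.
\]
For $|y|\le R/2$ this follows by expanding $\psi=1-\{1+(a-s^2)/(R-s)^2\}^{-1/2}$, and otherwise each term satisfies the bound separately.
Also $\chi a^2\le n^2(1-t)^2a^2\le n^2$, and $\nu$ has total variation at most $2m$.
Consequently
\[
\frac12\le C\Bigl(\frac{\sqrt m\,n}{R^2}+\frac{\sqrt m\,n^{3/2}}{R^3}+\frac{mn^2}{R^4}\Bigr),
\]
which forces $R\le Cm^{1/4}\sqrt n$.
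\end{proof}

The counterexamples rest on the fact that the term $\norm\tau_E^2$ in \eqref{eq:compare} grows linearly when separated points are displaced.
The proof combines integrality with Fourier smoothing by balls, a standard device in discrepancy theory \citep{BeckChen1987}.

\begin{lemma}[Pinning]
\label{lem:pin}
Suppose that any two entries of $\bm z\in(\R^d)^m$ are equal or at distance at least $h$.
Then every $\bm x\in(\R^d)^m$ can be relabelled so that
\[
\sum_i\min\{|x_i-z_i|,h\}\le C_d\norm{\mu_{\bm x}-\mu_{\bm z}}_E^2.
\]
\end{lemma}
\begin{proof}
Put $\tau=\mu_{\bm x}-\mu_{\bm z}$ and $b=h/4$.
The indicator of $B_b$ has Fourier transform bounded by $Cb^{(d-1)/2}|\omega|^{-(d+1)/2}$.
Since $\tau$ takes integer values, Plancherel's identity and \eqref{eq:fourier} give
\begin{equation}
\int|\tau(B(y,b))|\,dy\le\int\tau(B(y,b))^2\,dy\le Cb^{d-1}\norm\tau_E^2.
\label{eq:balls}
\end{equation}
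Let $Z$ be the set of entries of $\bm z$ and $\Omega=\bigcup_{z\in Z}B(z,b)$.
Each $B(x_i,b)$ meets at most one of these balls.
The part of the first integral over $\Omega^c$ is therefore
\[
\sum_i\operatorname{vol}\{B(x_i,b)\setminus\Omega\}\ge cb^{d-1}\sum_i\min\{\dist(x_i,Z),h\}.
\]
Let $m_z$ be the multiplicity of $z$, and let $n_z$ count the $x_i$ in $B(z,2b)$.
For $y\in B(z,b)$ we have $\tau(B(y,b))\le n_z-m_z$, so the part over $\Omega$ is at least $cb^d\sum_z(m_z-n_z)_+$.
Match $\min\{m_z,n_z\}$ of the points in $B(z,2b)$ to $z$, which is their nearest point of $Z$.
Match the remaining $\sum_z(m_z-n_z)_+$ points arbitrarily, and apply \eqref{eq:balls}.
\end{proof}

Containment holds if $m=1$ or $d=1$ \citep[Proposition~2.1]{Li2026}.
The next example, which keeps the thin triangle of Li's construction but changes the weights, covers all other cases.

\begin{example}[Every size and every convex body]
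\label{ex:all}
Let $d,m\ge2$ and $y_\pm=e_1\pm se_2$, where $s>0$ is small and depends only on $d$.
Define
\[
mP=(m-\tfrac54)\delta_0+\tfrac58(\delta_{y_+}+\delta_{y_-}).
\]
We show that every global minimizer $\bm x$ has a point with first coordinate at least $1+s/6$.

Take $\bm z=(e_1,0,\ldots,0)$ in \eqref{eq:compare}.
Then $\nu=\frac14(\delta_{e_1}-\delta_0)+\nu_1$ with $\norm{\nu_1}_E=\frac54\sqrt s$.
Crofton's formula gives $\langle\tau,\tau'\rangle_E=\int\tau(H)\tau'(H)\,dH$, where $dH$ is a suitably normalized invariant measure on half-spaces.
By integrality, $\langle\tau,\delta_{e_1}-\delta_0\rangle_E\le\int|\tau(H)|\,dH\le\norm\tau_E^2$.
Optimality now gives $\norm\tau_E^2\le\frac12\norm\tau_E^2+\frac52\sqrt s\norm\tau_E$, so $\norm\tau_E^2\le25s$.
By Lemma~\ref{lem:pin}, we may assume $|x_1-e_1|+\sum_{i\ge2}|x_i|\le C_ds$.

With $g(x,y)=|x|+|y|-|x-y|\ge0$, the function $m^2J_P$ equals, up to a constant,
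\[
\sum_{i,j}g(x_i,x_j)-\tfrac54\sum_i\{g(x_i,y_+)+g(x_i,y_-)\}.
\]
For $i\ge2$ and $y\in\{x_1,y_+,y_-\}$, we have $g(x_i,y)=|x_i|+e_1\cdot x_i+O(s|x_i|)$.
The terms containing $x_i$ vanish if $x_i=0$, and in general their sum is at least
\[
2|x_i|-\tfrac12(|x_i|+e_1\cdot x_i)-O(s|x_i|)\ge\{1-O(s)\}|x_i|.
\]
So $x_i=0$ for $i\ge2$, and $x_1$ minimizes $|x-y_+|+|x-y_-|-\frac25|x|$.
There are thus subgradients $\omega_\pm$ of $|\cdot-y_\pm|$ at $x_1$ with $\omega_++\omega_-=\frac25x_1/|x_1|=\frac25e_1+O(s)$.
If $x_1=y_\pm$, then $\omega_\mp=\pm e_2$ and $|\omega_\pm|>1$, which is impossible.
Both are therefore unit vectors, and $e_1\cdot\omega_\pm=\frac15+O(s)$.
One of the distances $|x_1-y_\pm|$ is at least $s$, so $e_1\cdot x_1\ge1+s/6$.

Given a convex body $K$, choose a closed ball inside $K$ that touches its boundary.
Place a small similar copy of the example so that $(1+s/7)e_1$ goes to the touching point and $e_1$ points along the outer normal.
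The three atoms then lie in the ball, while $x_1$ lies beyond the supporting hyperplane of $K$.
Hence $\Gamma_m(P,K+B_c)>0$ for some $c>0$ that does not depend on $m$.
\end{example}

We now construct distant representatives.
For the rest of this section, $d\ge4$ and
\begin{equation}
k=2\lfloor d/4\rfloor,\qquad q=2k-1,\qquad\alpha_d=\frac14-\frac1{4q}.
\label{eq:exponents}
\end{equation}
Thus $k$ is even, $4\le2k\le d$ and $\alpha_d\ge1/6$.
In view of \eqref{eq:compare}, we seek a potential that is very flat along a few spheres, is no lower elsewhere in a large ball, and drops below that level farther out.
Lemma~\ref{lem:pin} will hold representatives in place near the spheres, so that any improvement must use a distant point.

A \emph{layer of order $l$}, where $l\le k$, is a functional
\[
\Lambda f=\sum_{j=0}^l\int p_j(\xi)\,\partial_t^jf(t\xi)\big|_{t=1}\,d\sigma(\xi)
\]
with continuous $p_j$.
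Its mass is $\Lambda1$, its norm is $\norm\Lambda=\max_j\norm{p_j}_\infty$, and its potential is $U_\Lambda(x)=\Lambda(|x-\cdot|)$.
Derivatives of order $j$ of $|x|$ are $O(|x|^{1-j})$.
Differentiation under the integral therefore shows that $U_\Lambda\in C^{d-1-l}(\R^d)$, with local bounds proportional to $\norm\Lambda$.
In particular, $U_\Lambda$ is $C^1$ if $l=k$ and $C^k$ if $l=k-1$.
Taylor expansion gives, for $|x|\ge2$,
\begin{equation}
U_\Lambda(x)=(\Lambda1)|x|-\Lambda(\mathrm{id})\cdot\frac x{|x|}+\varrho(x),\qquad
|\nabla^j\varrho(x)|\le C_j\norm\Lambda\,|x|^{-1-j}\quad(j\ge0).
\label{eq:far}
\end{equation}
The basic potential is given by the next lemma.
Its form resembles the Poisson kernels for polyharmonic functions on a ball \citep{Edenhofer1975}.

\begin{lemma}[A radial well]
\label{lem:well}
Some layer of order $k$ and mass zero, with constant $p_j$, has a potential $G$ with the following properties.
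We have $G=-1$ on $\Sp$ and, writing $s=\dist(x,\Sp)$,
\[
1+G(x)\ge c\min\{s^k,1\}\quad\text{for all $x$},\qquad
|\nabla G(x)|\le Cs^{k-1}\log(1/s)\quad\text{for }0<s\le\tfrac12.
\]
Also $|\nabla^jG(x)|\le C_j|x|^{-1-j}$ for $|x|\ge2$ and $j\ge0$.
\end{lemma}
\begin{proof}
For distinct $r,t>0$, put $Q=r^2+t^2-2rtv$ and
\[
\phi(r,t)=\int|re_1-t\xi|\,d\sigma(\xi)=c_d\int_{-1}^1Q^{1/2}(1-v^2)^{\frac{d-3}2}dv,\qquad
F_\gamma=\int_{-1}^1Q^{-\gamma}(1-v^2)^{\frac{d-1}2}dv.
\]
Then
\begin{gather}
\partial_r\partial_t\phi=-c_d\,rtF_{3/2},\qquad
t\partial_tF_\gamma=-\gamma F_\gamma+\gamma(r^2-t^2)F_{\gamma+1},\label{eq:first}\\
\bigl\{\partial_t^2+(d+1)t^{-1}\partial_t\bigr\}F_\gamma=2\gamma(2\gamma-d)F_{\gamma+1}.\label{eq:laplace}
\end{gather}
The identities \eqref{eq:first} hold already for the integrands.
Identity \eqref{eq:laplace} holds because $F_\gamma$ is a multiple of a spherical mean of $|x-y|^{-2\gamma}$ in $\R^{d+2}$, where the operator on the left is the radial Laplacian.

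Set $F_{i,l}=(r^2-t^2)^iF_{l+3/2}$ for $0\le i\le l$.
We claim that, if $2l-i\le k-1$, then $F_{i,l}=\mathcal DF_{3/2}$ for a differential operator $\mathcal D$ in $t$ of order at most $2l-i$, with smooth coefficients independent of $r$.
This is trivial for $l=0$; we use induction on $l$, with $\gamma=l+1/2$.
If $i=0$, apply \eqref{eq:laplace}, noting that $2\gamma\le k<d$.
If $i\ge1$, use
\[
\gamma F_{i,l}=(t\partial_t+\gamma)F_{i-1,l-1}+2(i-1)t^2F_{i-2,l-1},
\]
which follows from \eqref{eq:first}; the last term is absent for $i=1$.
This proves the claim.

Take $i=l=k-1$.
The operator $\mathcal D\circ t^{-1}\partial_t$ has order at most $k$ and annihilates constants.
So $G_0(r)=-c_d^{-1}\mathcal D(t^{-1}\partial_t\phi)|_{t=1}$ is the radial profile of the potential of a layer of order $k$ and mass zero, with constant $p_j$.
By \eqref{eq:first},
\[
G_0'(r)=r(r^2-1)^{k-1}F_{k+1/2}(r,1),\qquad r\ne1.
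\]
Symmetry and \eqref{eq:far} give the stated decay.
Since $k-1$ is odd, $G_0$ decreases strictly on $[0,1]$ and then increases strictly to zero.
Set $G(x)=G_0(|x|)/|G_0(1)|$.
For $s=|r-1|\le1/2$, substituting $v=\cos\vartheta$ and using $2k\le d$ gives
\[
c\le F_{k+1/2}(r,1)\le C\int_0^\pi\frac{\vartheta^d\,d\vartheta}{(s+\vartheta)^{2k+1}}\le C\log(1/s).
\]
The remaining bounds follow.
\end{proof}

To place several wells at prescribed locations, we must cancel the surrounding field along each sphere.

\begin{lemma}[Flattening]
\label{lem:flat}
For some integer $M\ge k$ there is a bounded linear map $(f,a)\mapsto(T,b)$ on $C^M(B_2)\times\R$, where $T$ is a layer of order $k-1$ and mass $a$ and $b\in\R$, such that $f+U_T-b$ and all its derivatives of order less than $k$ vanish on $\Sp$.
\end{lemma}
\begin{proof}
If $T$ has order $k-1$ and mass zero, then
\begin{equation}
|Tf|^2\le C\norm f_{C^{d+1}}^2\,|TU_T|\qquad\text{for smooth $f$ supported in $B_2$.}
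\label{eq:layerdual}
\end{equation}
Indeed, apply \eqref{eq:dual} to $T*\varphi$ for an even mollifier $\varphi$.
As $\varphi$ concentrates, $\norm{T*\varphi}_E^2=-T(U_T*\varphi*\varphi)$ tends to $-TU_T$, because $U_T\in C^k$.

We use standard facts on spherical harmonics \citep{AtkinsonHan2012}.
In an orthonormal basis, the number of harmonics of degree $n$ and their $C^j$ norms grow polynomially in $n$, and the coefficients of $g\in C^{2j}(\Sp)$ are $O(n^{-2j}\norm g_{C^{2j}})$.
Let $\mathcal Y$ be a real basis element of degree $n\ge1$, and let $T$ have densities $p_j=w_j\mathcal Y$ for $0\le j<k$.
By the Funk--Hecke formula, there is a $k\times k$ matrix $\mathsf A_n$ such that
\[
\partial_r^iU_T(r\xi)|_{r=1}=(\mathsf A_nw)_i\,\mathcal Y(\xi),\qquad0\le i<k.
\]
In particular, $TU_T=w\cdot\mathsf A_nw$.
Apply \eqref{eq:layerdual} to functions equal to $\mathcal Y(\xi)(t-1)^i/i!$ at points $t\xi$ near $\Sp$, with a fixed radial cutoff.
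This gives $|w|^2\le C(1+n)^C|w\cdot\mathsf A_nw|$.
So $\mathsf A_n$ is invertible and $\norm{\mathsf A_n^{-1}}\le C(1+n)^C$.
For $n=0$ the same argument applies with indices $1\le i,j<k$.

Expand the radial derivatives of $f+aU_\sigma$ of orders $0,\ldots,k-1$ on $\Sp$ in harmonics; those of $U_\sigma$ are constant.
Cancel them harmonic by harmonic using $\mathsf A_n^{-1}$, except for the constant term of order zero, which determines $b$.
For large $M$, the resulting series of layers converges in norm to a layer $T_0$ of mass zero, with $\norm{T_0}+|b|\le C(\norm f_{C^M}+|a|)$.
Take $T=a\sigma+T_0$.
The radial derivatives of order less than $k$ of the $C^k$ function $f+U_T-b$ vanish identically on $\Sp$, and hence so do the mixed ones.
\end{proof}

\begin{lemma}[A barrier]
\label{lem:barrier}
Let $y_1=0,y_2,\ldots,y_n$ be distinct, let $L>0$ differ from every $|y_j|$, and let $\sigma_L$ be uniform on $L\Sp$.
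Fix a sufficiently small $\varepsilon>0$ and put $S=\bigcup_j(y_j+\varepsilon\Sp)$.
There are $c,C,R_0>0$ such that, for each $R\ge R_0$, some function
\[
W(x)=\theta+U_{\sigma_L}(x)+\sum_j\varepsilon U_{\Lambda_j}\Bigl(\frac{x-y_j}\varepsilon\Bigr),
\]
with $\theta\in\R$ and layers $\Lambda_j$ of order $k$, norm at most $C$ and total mass $-1$, satisfies:
\begin{enumerate}
\item[(i)] $W=0$ on $S$, and $|\nabla W(x)|\le Cs^{k-1}\log(1/s)$ when $0<s=\dist(x,S)\le c$;
\item[(ii)] $W\ge0$ on $B_R$;
\item[(iii)] $W(x_*)\le-c/R$ for some $x_*\in B_{CR}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The constants in the statement may depend on $\varepsilon$, but those in this proof do not.
The continuous function $u_0=U_{\sigma_L}-|\cdot|$ is positive by Jensen's inequality, and $|x|u_0(x)\to(d-1)L^2/(2d)$ at infinity.
Choose $r_1>2\max_j|y_j|+2L$, $\gamma\in(0,1)$ and $c_1,c_2>0$ so that $u_0\ge4\gamma$ on $B_{r_1}$ and $2c_1\le|x|u_0(x)\le c_2/2$ for $|x|\ge r_1$.
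Choose $r_0$ so that the balls $B(y_j,2r_0)$ are disjoint and avoid $L\Sp$.

We first arrange (i) for each $\theta\in[-\gamma,\gamma]$.
Put $a_1=-1$ and $a_j=0$ for $j\ge2$.
Given numbers $\beta_j$ and layers $T_j$ of order $k-1$ and mass $a_j$, define
\begin{gather*}
H_j(x)=(\varepsilon U_{T_j}+\beta_jG)\Bigl(\frac{x-y_j}\varepsilon\Bigr),\qquad
W=\theta+U_{\sigma_L}+\sum_jH_j,\\
F_j=W-H_j,\qquad f_j(\xi)=\frac{F_j(y_j+\varepsilon\xi)-F_j(y_j)}\varepsilon.
\end{gather*}
Let $(T_j',b_j)$ be the image of $(f_j,a_j)$ under Lemma~\ref{lem:flat}, and set $\beta_j'=F_j(y_j)+\varepsilon b_j$.
By \eqref{eq:far} and the decay of $G$, the function $H_i-a_i|\cdot-y_i|$ has $C^M$ norm at most $C\varepsilon(\norm{T_i}+|\beta_i|)$ on $B(y_j,r_0)$ for $i\ne j$.
The same bound holds for differences, with mass zero.
Also $\norm{f_j}_{C^M(B_2)}\le C\norm{F_j}_{C^M(B(y_j,r_0))}$.
Thus the affine map $(T_j,\beta_j)_j\mapsto(T_j',\beta_j')_j$ has Lipschitz constant $O(\varepsilon)$, and it sends $(a_j\sigma,0)_j$ to a point of norm $O(1)$.
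For small $\varepsilon$ it has a unique fixed point, which is affine in $\theta$ and satisfies $\norm{T_j}+|\beta_j|\le C$.
At this fixed point $W$ has the required form, and
\begin{equation}
W(y_j+\varepsilon\xi)=\beta_j\{1+G(\xi)\}+\varepsilon(f_j+U_{T_j}-b_j)(\xi).
\label{eq:local}
\end{equation}
Lemmas~\ref{lem:well} and~\ref{lem:flat} now give (i).

Next we show that $W\ge0$ on $B_{r_1}$.
By \eqref{eq:far},
\[
|W(x)-\theta-u_0(x)|\le C\varepsilon+C\sum_j|G((x-y_j)/\varepsilon)|.
\]
So there is $t_0$, independent of small $\varepsilon$, such that $W\ge\gamma$ on $B_{r_1}\setminus\bigcup_jB(y_j,t_0\varepsilon)$.
Moreover, $\beta_j=\theta+u_0(y_j)+O(\varepsilon)\ge2\gamma$.
For $|\xi|\le t_0$, the first term of \eqref{eq:local} is therefore at least $c\dist(\xi,\Sp)^k$.
By Taylor's theorem, the second is at most $C\varepsilon\dist(\xi,\Sp)^k$ in absolute value.
Their sum is nonnegative for small $\varepsilon$.

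Finally, put $p_\theta=\varepsilon\sum_jT_j(\mathrm{id})=O(\varepsilon)$.
For $|x|\ge r_1$, \eqref{eq:far} gives $W(x)=\theta-p_\theta\cdot x/|x|+u_0(x)+O(\varepsilon/|x|)$, and so
\[
\frac{c_1}{|x|}\le W(x)-\theta+p_\theta\cdot\frac x{|x|}\le\frac{c_2}{|x|}.
\]
The continuous function $\theta-|p_\theta|$ is at most $-\gamma$ at $\theta=-\gamma$ and positive at $\theta=\gamma$.
For $R\ge\max\{r_1,c_1/\gamma\}$, choose $\theta$ with $\theta-|p_\theta|=-c_1/R$.
The lower bound gives (ii).
The upper bound gives (iii) at the point of norm $2c_2R/c_1$ in the direction of $p_\theta$, or in any direction if $p_\theta=0$.
\end{proof}

The last ingredient replaces a layer by small, separated atoms.

\begin{lemma}[Discretization]
\label{lem:disc}
Let $\Lambda$ be a layer of order $k$ with $\norm\Lambda\le1$.
Let $1/h$ be a large integer, $\delta=h^{(d-1)/q}\le h$, and $\eta=\delta^{k-1}\log(1/\delta)$.
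There is a signed measure $\lambda$ of mass $\Lambda1$, carried by at most $Ch^{1-d}$ nodes that are $ch$-separated and lie within $2k\delta$ of $\Sp$, such that
\[
\max_x|\lambda(\{x\})|\le C\eta,\qquad
\norm{U_\lambda-U_\Lambda}_\infty\le Ch\eta,\qquad
\Lip(U_\lambda-U_\Lambda)\le C\eta.
\]
\end{lemma}
\begin{proof}
In the definition of $\Lambda f$, replace $t\mapsto f(t\xi)$ by its Lagrange interpolant at $t_i=1+i\delta$, $1\le i\le2k$.
This gives a signed measure $\Lambda'f=\sum_i\int w_i(\xi)f(t_i\xi)\,d\sigma(\xi)$ of the same mass, with $|w_i|\le C\delta^{-k}$.
Let $k+1\le n\le2k$.
The Taylor polynomial of degree $n-1$ at $t=1$ is reproduced exactly, so the integral form of the remainder gives
\[
|\Lambda'f-\Lambda f|\le C\delta^{n-1-k}\int_1^{1+2k\delta}\!\!\int|\partial_t^nf(t\xi)|\,d\sigma(\xi)\,dt.
\]
Use this with $f=|x-\cdot|$ and $n=2k$, and with $f=\nabla_x|x-\cdot|$ and $n=2k-1$.
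Both functions are smooth along almost every ray, and both integrands are at most $C|x-t\xi|^{1-2k}$.
Since $2k\le d$, the inner integral is at most $C\log(2+1/||x|-t|)$.
Hence $|U_{\Lambda'}-U_\Lambda|\le C\delta\eta$ and $|\nabla U_{\Lambda'}-\nabla U_\Lambda|\le C\eta$ everywhere.

Divide the faces of $[-1,1]^d$ into cubes of side $h$, and project them radially to obtain cells on $\Sp$.
In the interior of a reference cube, fix $2k$ disjoint tensor grids with $d+1$ nodes per coordinate, and copy them to every cell.
On each cell, replace $f(t_i\,\cdot)$ in $\Lambda'f$ by its tensor Lagrange interpolant on the $i$th grid, in the coordinates of the face.
This defines $\lambda$.
It has the required mass and nodes, and its atoms are bounded by $Ch^{d-1}\delta^{-k}=C\delta^{k-1}$.

Fix $x$ that is not a node, and consider a cell whose dilate by $t_i$ is at distance $s$ from $x$.
If $s\le h$, its contributions to $U_\lambda-U_{\Lambda'}$ and to the gradient at $x$ are at most $C\delta^{k-1}h$ and $C\delta^{k-1}$, because constants are reproduced and $|x-\cdot|$ is $1$-Lipschitz.
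If $s>h$, exactness on polynomials of degree $d$ bounds them by
\[
C\delta^{k-1}h^{d+1}(1+s^{-d})\quad\text{and}\quad C\delta^{k-1}h^{d+1}(1+s^{-d-1}).
\]
There are $O(h^{1-d})$ cells, and $O((s/h)^{d-1})$ of them lie within distance $s\ge h$.
Summing over dyadic ranges of $s$ gives totals $C\delta^{k-1}h$ and $C\delta^{k-1}$.
The potentials are continuous, so these bounds off the finite set of nodes prove the lemma.
\end{proof}

\begin{proposition}[Distant representatives]
\label{prop:lower}
Let $K\subset\R^d$ be a convex body, $d\ge4$, and let $\mathcal O\subseteq\mathcal P(K)$ be nonempty and open.
There is $c>0$ such that, for all large $m$ and $1\le r\le cm^{\alpha_d}/\sqrt{\log m}$, some $P\in\mathcal O$ with a smooth positive density on $K$ satisfies
\begin{equation}
\Gamma_m(P,K+B_r)\ge\frac{c}{r^3\,m^{1+1/q}(\log m)^2}.
\label{eq:gap}
\end{equation}
\end{proposition}
\begin{proof}
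Choose $P_0=\sum_j\pi_j\delta_{y_j}\in\mathcal O$ with finitely many distinct atoms in the interior of $K$, and translate so that $y_1=0$.
Fix $L$ and $\varepsilon$ as in Lemma~\ref{lem:barrier}, with $B_L$ and the disjoint balls $B(y_j,2\varepsilon)$ inside $K$.
Enlarge $R_0$ so that $K\subseteq B_{R_0}$, and take the barrier $W$ for $R=R_0+r$.

Apply Lemma~\ref{lem:disc} to its layers and transport the resulting measures by $\xi\mapsto y_j+\varepsilon\xi$.
Call their sum $\lambda$.
Choose $h\asymp m^{-1/(d-1)}$ so that there are at most $\varepsilon m$ nodes in total.
Then $\delta\asymp m^{-1/q}$.
For a small constant $c_0>0$, put
\[
A=c_0/\eta\asymp m^{2\alpha_d}/\log m,\qquad\nu=A(\sigma_L+\lambda),\qquad u=A\theta+U_\nu.
\]
The measure $\nu$ has mass zero and atoms bounded by $Cc_0$.
Also $u=AW+e$, where $\norm e_\infty\le Cc_0h$ and $\Lip(e)\le Cc_0$.
Here $C$ does not depend on $c_0$, $m$ or $r$.

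Form $\bm z\in K^m$ by listing every node once and placing the remaining entries at one node near each $y_j$, in the proportions $\pi_j$ up to rounding.
If $Cc_0\le1$, then
\[
P=(\mu_{\bm z}+\nu)/m
\]
is a probability measure on $K$.
The total variation of $\nu$ is at most $A+\varepsilon m$, and $A=o(m)$.
Hence $W_1(P,P_0)\le C_K\varepsilon+o(1)$, with $C_K$ depending only on $K$.
So $P\in\mathcal O$ for large $m$, provided $\varepsilon$ was chosen small enough.

We claim that $\bm z$ minimizes $J_P$ over $B_R^m$.
Let $\chi$ be a $\delta^{-1}$-Lipschitz function with values in $[0,1]$, equal to one within $2k\delta$ of $S$ and to zero beyond $4k\delta$.
By Lemma~\ref{lem:barrier}(i), the function $w=A\chi W+e$ satisfies $\norm w_\infty\le Cc_0h$ and $\Lip(w)\le Cc_0$.
By (ii), $u\ge w$ on $B_R$, with equality at the nodes.
For $\bm x\in B_R^m$ and $\tau=\mu_{\bm x}-\mu_{\bm z}$, the labelling in Lemma~\ref{lem:pin} gives
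\[
\int U_\nu\,d\tau=\int u\,d\tau\ge\int w\,d\tau
\ge-Cc_0\sum_i\min\{|x_i-z_i|,h\}\ge-\tfrac12\norm\tau_E^2
\]
once $c_0$ is small.
The claim follows from \eqref{eq:compare}.

Now move $l$ entries of $\bm z$ to the point $x_*$ of (iii), obtaining $\bm x^\circ$.
Since $\norm{\delta_x-\delta_y}_E^2=2|x-y|$, we have $\norm{\mu_{\bm x^\circ}-\mu_{\bm z}}_E^2\le Cl^2R$.
For large $m$, both $|e|$ and $|w|$ are at most one, so \eqref{eq:compare} yields
\[
m^2\{J_P(\bm x^\circ)-J_P(\bm z)\}\le Cl^2R-2l(cA/R-2).
\]
Take $l=\lfloor c'A/R^2\rfloor$ with $c'$ small.
If $R$ is at most a sufficiently small multiple of $\sqrt A$, then $1\le l\le m$ and the right side is at most $-c''A^2/R^3$.
As $K+B_r\subseteq B_R$, $R\asymp r$ and $A^2\asymp m^{1-1/q}/(\log m)^2$, this proves \eqref{eq:gap}.

Laws with a smooth positive density on $K$ are dense in $\mathcal P(K)$; one may take mixtures of narrow Gaussians conditioned on $K$.
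By \eqref{eq:stability}, we can replace $P$ by such a law in $\mathcal O$ and keep half of the gap.
\end{proof}

\section{Empirical consequences and worst-case cost}
We now pass from the population to a sample.
Let $Y_1,Y_2,\ldots$ be independent with law $P$, and let $P_N$ and $C_N$ be the empirical law and the convex hull of the first $N$ observations.
Call $\bm x\in(\R^d)^m$ \emph{$a_N$-optimal} if $J_{P_N}(\bm x)\le V_m(P_N)+a_N$.
For $P\in\mathcal P(K)$, say that $P$ has \emph{exclusion at distance $r$ for size $m$} if the following holds whenever $a_N\to0$ almost surely.
With probability one, for all large $N$, every $a_N$-optimal configuration has a point at distance greater than $r$ from $K$, and hence from $C_N$.

\begin{theorem}[Exclusion from neighbourhoods of the sample hull]
\label{thm:main}
Let $K\subset\R^d$ be a convex body of diameter $\Delta$, with $d\ge2$.
For $d\ge4$, let $\alpha_d$ be as in \eqref{eq:exponents}.
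\begin{enumerate}
\item[(a)] Let $P\in\mathcal P(K)$, $N\ge1$ and $t>0$.
With probability at least $1-e^{-t^2}$, simultaneously for all $m$, all compact $D\supseteq\supp P$ and all $a_N$-optimal $\bm x$,
\[
\frac{4\Delta(1+t)}{\sqrt{mN}}+a_N<\Gamma_m(P,D)\quad\Longrightarrow\quad\bm x\notin D^m.
\]
\item[(b)] There is $c=c(K)>0$ such that, for every $m\ge2$, some law with a smooth positive density on $K$ has exclusion for size $m$ at distance
\[
c\quad\text{if }d\in\{2,3\},\qquad\qquad c\,m^{\alpha_d}/\sqrt{\log m}\quad\text{if }d\ge4.
\]
\item[(c)] If $d\ge4$, then every $P$ in a dense $G_\delta$ subset of $\mathcal P(K)$ has support $K$ and has exclusion at distance $m^{\alpha_d}/\log m$ for infinitely many sizes $m$.
\end{enumerate}
In (b) and (c), every population minimizer also has a point beyond the stated distance.
\end{theorem}
\begin{proof}
Part (a) follows the usual analysis of minimum-discrepancy estimators \citep{Briol2019}.
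Put $\zeta=\norm{P_N-P}_E$.
By \eqref{eq:variance}, $\E\zeta\le\sqrt{\Delta/N}$.
Changing one observation changes $\zeta$ by at most $\sqrt{2\Delta}/N$.
The bounded differences inequality \citep{McDiarmid1989} thus gives $\zeta\le(1+t)\sqrt{\Delta/N}$ with probability at least $1-e^{-t^2}$.

Let $s_*$ and $s_D$ be the minima of $\norm{\mu_{\bm x}/m-P}_E$ over $(\R^d)^m$ and over $D^m$.
Then $\Gamma_m(P,D)=s_D^2-s_*^2$, and $s_*\le s_D\le\sqrt{\Delta/m}$ by \eqref{eq:variance}.
If some $a_N$-optimal configuration lies in $D^m$, the triangle inequality gives
\[
s_D\le\zeta+\sqrt{(s_*+\zeta)^2+a_N}.
\]
When $\zeta\le s_D$, subtracting $\zeta$ and squaring gives $\Gamma_m(P,D)\le4\zeta s_D+a_N$.
When $\zeta>s_D$, the same bound follows from $\Gamma_m(P,D)\le s_D^2$.
This proves (a).

Taking $t^2=2\log N$ and applying the Borel--Cantelli lemma shows that $\Gamma_m(P,K+B_r)>0$ implies exclusion at distance $r$.
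It also implies the assertion on population minimizers.
For $d\ge4$ and large $m$, part (b) now follows from Proposition~\ref{prop:lower}.
In the other cases, use Example~\ref{ex:all}, pass to a density by \eqref{eq:stability}, and decrease $c$ if necessary.

For (c), put $r_m=m^{\alpha_d}/\log m$.
For each $n\ge2$, the set
\[
\bigcup_{m\ge n}\{P\in\mathcal P(K):\Gamma_m(P,K+B_{r_m})>0\}
\]
is open by \eqref{eq:stability} and dense by Proposition~\ref{prop:lower}.
For each nonempty member of a countable base of $K$, the laws giving it positive mass also form a dense open set.
Baire's theorem, applied to all these sets, completes the proof.
\end{proof}

The criterion in \citet[Theorem~3.1]{Li2026} has $4W_1(P_N,P)$ in place of the first term in (a).
For a law with a bounded density, that quantity is at least of order $N^{-1/d}$.
Part (c) shows that, although support points converge weakly to the target, they need not stay in any bounded set as $m$ grows, even when the target is fixed and compactly supported.

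It remains to compare the examples with the upper bounds.
Consider all laws $P$ on $\R^d$ whose support has diameter at most one.
Let $\rho_{m,d}$ be the supremum of $\max_i\dist(x_i,\conv(\supp P))$ over these laws and their global minimizers.
Let $\gamma_{m,d}$ be the supremum of $\Gamma_m(P,\conv(\supp P))$.
Empirical laws are included in both suprema.

\begin{proposition}[Worst-case distance and cost]
\label{prop:sharp}
For $d\ge4$, $q=4\lfloor d/4\rfloor-1$ and large $m$,
\[
\frac{c_d\,m^{1/4-1/(4q)}}{\sqrt{\log m}}\le\rho_{m,d}\le C_d\,m^{1/4-1/(4d)},\qquad
\frac{c_d\,m^{-1-1/q}}{(\log m)^2}\le\gamma_{m,d}\le C_d\,m^{-1-1/d}.
\]
Moreover, as $m\to\infty$,
\[
\sup_d\rho_{m,d}=m^{1/4+o(1)},\qquad\sup_d\gamma_{m,d}=m^{-1+o(1)}.
\]
\end{proposition}
\begin{proof}
The lower bounds follow from Proposition~\ref{prop:lower} for a ball of diameter one, with the largest admissible $r$ and with $r=1$, respectively.
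For the upper bounds, place the origin in $\supp P$ and apply Proposition~\ref{prop:upper}, noting that $m^2\Gamma_m(P,\conv(\supp P))$ is at most the left side of \eqref{eq:energy}.
That proposition also gives $\rho_{m,d}\le Cm^{1/4}\sqrt{\log m}$ and $\gamma_{m,d}\le2/m$ for every $d$.
Since the lower bounds hold with $q$ arbitrarily large, the last two statements follow.
\end{proof}

The dimension-free exponents are therefore exact.
In a fixed dimension a gap remains: for $d=4$, the exponent of the distance lies between $1/6$ and $3/16$.
For $d=2$ and $d=3$ we have shown that $\rho_{m,d}$ stays bounded away from zero, but we do not know whether it is unbounded.
Our densities are close to measures with many atoms, and we make no claim about particular targets such as the uniform law.
For general targets, neither more observations nor more representatives guarantee even approximate feasibility, so a convex constraint has to be imposed explicitly.

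\end{document}
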